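\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cL}{\mathcal L}
\newcommand{\cK}{\mathcal K}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\bL}{\mathbf L^2}
\newcommand{\be}{\mathbf e}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\step}[2]{\par\medskip\noindent$\bullet$ \textbf{Step #1.} #2\par\smallskip}

\title[Global controllability of a quadratic Schr\"odinger system]
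{Coupled quadratic Schr\"odinger equations with distinct dispersions:
Global controllability with one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study two Schr\"odinger equations on an interval, with positive dispersion coefficients, coupled by a Kirchhoff boundary condition and by the quadratic terms of second harmonic generation. One Dirichlet control acts on the second component. Bhandari, Capistrano-Filho, Majumdar and Tanaka proved that the linear part is null controllable when the ratio $\kappa$ of the dispersion coefficients exceeds $3$, and left the nonlinear problem open. We prove that, for every $\kappa\neq1$, the nonlinear system is exactly controllable in any positive time between finite energy states of any size. Exact controllability of the linear system and local exact controllability of the nonlinear one hold for every $\kappa>0$. The global result is obtained by sending from the boundary high frequency waves whose interaction imitates an arbitrary distributed force.
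\end{abstract}
\maketitle

\section{Introduction}

This article deals with the boundary control of the system
\begin{equation}\label{nonlinear}
\begin{cases}
iu_t+\gamma_1u_{xx}-\alpha_1u+\mu_1\bar uv=0,\\
i\sigma v_t+\gamma_2v_{xx}-\alpha_2v+\mu_2u^2=0,
\end{cases}
\end{equation}
where $\sigma,\gamma_1,\gamma_2,\alpha_1,\alpha_2>0$ and $\mu_1,\mu_2\in\mathbb R$. In nonlinear optics, $u$ and $v$ are the envelopes of a wave and of its second harmonic \cite{MST}. Bhandari, Capistrano-Filho, Majumdar and Tanaka \cite{BCMT} joined the two equations by a Kirchhoff condition. Their main theorem says that the linear system ($\mu_1=\mu_2=0$) is null controllable with one boundary control, provided that the ratio of the dispersion coefficients
\[
\kappa:=\frac{\sigma\gamma_1}{\gamma_2}
\]
is larger than $3$. They ask whether controllability persists for \eqref{nonlinear}. We show that it does in the energy space, without any smallness assumption, whenever $\kappa\ne1$.

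\subsection{Problem setting}
Let $T>0$, $\Omega=(0,1)$, $Q_T=(0,T)\times\Omega$ and $\alpha>0$. We pose \eqref{nonlinear} in $Q_T$ with the boundary conditions of \cite{BCMT},
\begin{equation}\label{bc}
\begin{cases}
u(t,1)=v(t,1),\quad \gamma_1u_x(t,1)+\frac{\gamma_2}{\sigma}v_x(t,1)+\alpha u(t,1)=0,\\
u(t,0)=0,\quad v(t,0)=h(t),
\end{cases}
\end{equation}
where $h$ is a complex valued control. Write $U=(u,v)$, $\bL=[L^2(\Omega)]^2$ and
\[
\cV=\{(u,v)\in[H^1(\Omega)]^2: u(0)=0,\ u(1)=v(1)\},\qquad
\cH=\{(u,v)\in\cV: v(0)=0\}.
\]
Let $\cH'$ be the antidual of $\cH$ with pivot space $\bL$. Solutions of the nonlinear system are weak solutions (Definition \ref{def-sol}) in the Hilbert space
\[
X=\{U\in L^2(0,T;\cV): U_t\in L^2(0,T;\cH')\}\subset C([0,T];\bL).
\]
Such a solution is determined by $U(0)$ and $h$ (Proposition \ref{unique}). We consider two questions.

\medskip
\noindent\textbf{Problem $\mathcal A$:} Is the condition $\kappa>3$ needed to control the linear system?

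\medskip
\noindent\textbf{Problem $\mathcal B$:} Given $T>0$ and two states $U_0,U_T\in\cV$, possibly large, is there a control that steers \eqref{nonlinear}--\eqref{bc} from $U_0$ to $U_T$ in time $T$?

\subsection{Literature review}

\subsubsection{Control results for systems coupled at the boundary}
The closest work is \cite{BCMT}. It adapts a Carleman estimate for parabolic systems from \cite{BBH}, and the condition $\kappa>3$ serves to absorb the boundary terms at $x=1$. After unfolding at $x=1$, the linear system becomes one equation with piecewise constant coefficients and a point interaction. Transmission problems of this kind are commonly treated by spectral analysis; see \cite{AB} and its references for the related case of point masses. In the unfolded picture the nonlinearity of \eqref{nonlinear} is nonlocal.

\subsubsection{Control results for nonlinear Schr\"odinger equations}
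For the scalar cubic equation on an interval, Rosier and Zhang \cite{RZ1} proved local exact controllability, and Laurent \cite{Laurent} treated large data in large time with an internal control. Large data in arbitrary time have been reached recently. We mention \cite{ZL} for Lipschitz and logarithmic nonlinearities with an internal control, \cite{Torus} for the nonlinear equation on the circle with a localized internal control, and \cite{Ner} for bilinear controls. These works concern scalar equations. We know of no earlier controllability result for \eqref{nonlinear}--\eqref{bc} with $\mu_1\mu_2\neq0$.

\subsubsection{Forces created by oscillations}
Our proof draws on several known ideas. Using a large trajectory that starts and ends at zero is the principle of Coron's return method \cite{Coron}. Agrachev and Sarychev \cite{AS} create new control directions by fast oscillations and the nonlinearity; see \cite{Sar} for the cubic Schr\"odinger equation. Carles, Dumas and Sparber \cite{CDS1,CDS2} developed multiphase geometric optics for Schr\"odinger equations, and used the creation of a zero mode by high frequencies to prove instability. We also use the normal form elimination of nonresonant quadratic terms \cite{Shatah}, and a version of the local smoothing effect \cite{KPV}. Smoothing properties of the whole space were applied to boundary control in \cite{RZ2}.

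\subsection{Main results and further comments}
The first result answers Problem $\mathcal A$ and contains \cite[Theorem 1.1]{BCMT}.

\begin{theorem}\label{th-lin}
Let $\mu_1=\mu_2=0$, $\kappa>0$ and $T>0$. For all $U_0,U_T\in\cH'$ there is $h\in L^2(0,T)$ such that the transposition solution of \eqref{nonlinear}--\eqref{bc} with $U(0)=U_0$ satisfies $U(T)=U_T$.
\end{theorem}

Our main result concerns Problem $\mathcal B$.

\begin{theorem}\label{th-main}
Let $\mu_1\mu_2\neq0$ and $T>0$.
\begin{itemize}
\item[(i)] Assume $\kappa\neq1$. For all $U_0,U_T\in\cV$ there is $h\in L^2(0,T)$ such that \eqref{nonlinear}--\eqref{bc} has a unique solution $U\in X$ with $U(0)=U_0$, and this solution satisfies $U(T)=U_T$. Moreover, given $\epsilon>0$, one can choose $h$ so that
\begin{equation}\label{weak-cost}
\sup_{0\le t\le T}\Big|\int_0^th(s)\,ds\Big|\le\epsilon .
\end{equation}
\item[(ii)] For every $\kappa>0$, including $\kappa=1$, the same conclusion without \eqref{weak-cost} holds if $\|U_0\|_\cV+\|U_T\|_\cV$ is small enough.
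\end{itemize}
\end{theorem}

\begin{remark}
Some comments are in order.
\begin{itemize}
\item Theorem \ref{th-lin} follows from a classical spectral argument, and Theorem \ref{th-main}(ii) from a perturbation of the linear problem. The main contribution is Theorem \ref{th-main}(i).
\item No conservation law, sign condition on $\mu_1\mu_2$, or global existence for the uncontrolled system is used. The mass resonant case $\kappa=2$ is included.
\item Property \eqref{weak-cost} is a nonlinear effect. For the linear system, \eqref{modes} below bounds the left side of \eqref{weak-cost} from below, unless $U_T$ is the uncontrolled final state.
\item The mechanism is the following. The control sends three waves with wave numbers of order $k$ and amplitude $k^{2/3}$. Their nonresonant quadratic response has size $k^{-2/3}$, so its product with the waves has size one. For a suitable Pythagorean triple of wave numbers, this product contains a term that does not oscillate and acts as a distributed control. A fourth wave cancels a large force that appears at $x=1$.
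\end{itemize}
\end{remark}

\subsection{Structure of the article}
Section \ref{sec-lin} proves Theorem \ref{th-lin} and treats the linear system with sources. Section \ref{sec-force} constructs the oscillating trajectories, and Section \ref{sec-nl} proves Theorem \ref{th-main}. Open problems are listed in Section \ref{sec-final}. Appendix \ref{app-a} contains the properties of $X$ and the uniqueness result. Appendix \ref{app-b} shows that the forces we construct span a dense set.

\section{Boundary controllability of the linear system}\label{sec-lin}

We divide the second equation by $\sigma$ and take $\gamma_1t$ as the new time. After renaming $T,\alpha,\mu_1,\mu_2$, the system reads $\cL_0U+N(U)=0$, $\cK U=0$, $v(t,0)=h(t)$, where
\begin{gather*}
\cL_0U=(iu_t+\nu_1u_{xx}-\theta_1u,\ iv_t+\nu_2v_{xx}-\theta_2v),\qquad N(U)=(\mu_1\bar uv,\ \mu_2u^2),\\
\cK U=(\cK_1U,\cK_2U,\cK_3U)=\big(u(0),\ u(1)-v(1),\ \nu_1u_x(1)+\nu_2v_x(1)+\alpha u(1)\big).
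\end{gather*}
Here $\nu_1=1$, $\nu_2=1/\kappa$ and $\theta_1,\theta_2,\alpha>0$. We put $\rho=\sqrt\kappa$ and denote by $\be_1,\be_2$ the canonical basis of $\mathbb C^2$. We have $N(U)=B(U,U)$ for the symmetric real bilinear map
\[
B(U,\tilde U)=\Big(\frac{\mu_1}2(\bar u\tilde v+\bar{\tilde u}v),\ \mu_2u\tilde u\Big).
\]
Define $A:\cV\to\cH'$ and $\delta\in\cH'$ as follows: for $\Phi=(\phi,\psi)\in\cH$,
\[
\langle AU,\Phi\rangle=\int_0^1\big(\nu_1u'\bar\phi'+\nu_2v'\bar\psi'+\theta_1u\bar\phi+\theta_2v\bar\psi\big)dx+\alpha u(1)\bar\phi(1),\qquad \langle\delta,\Phi\rangle=\bar\phi(1).
\]
Set $\cL=i\partial_t-A$. For a smooth function $U$ with values in $\cV$,
\begin{equation}\label{vertex}
\cL U=\cL_0U-(\cK_3U)\,\delta .
\end{equation}

\begin{definition}\label{def-sol}
A solution with control $h$ is a function $U\in X$ such that $\cL U+N(U)=0$ in $L^2(0,T;\cH')$ and $v(\cdot,0)=h$.
\end{definition}

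It is therefore enough to construct $U\in X$ solving the equation with the prescribed endpoints. The control is then the trace $v(\cdot,0)$, which belongs to $L^2(0,T)$.

\subsection{Spectral analysis}
The restriction of $A$ to $\cH$ defines a positive self-adjoint operator in $\bL$ with compact resolvent. Let $\lambda_n$, $n\ge1$, be its eigenvalues in increasing order, let $\Phi_n=(\Phi_{n,1},\Phi_{n,2})$ be real orthonormal eigenfunctions, and let $\beta_n=\nu_2\Phi_{n,2}'(0)$. Integration by parts gives
\begin{equation}\label{green}
\langle AU,\Phi_n\rangle=\lambda_n(U,\Phi_n)_{\bL}-\beta_nv(0),\qquad U\in\cV .
\end{equation}
For $\im z\ge0$ we write $\xi_j(z)=\sqrt{(z-\theta_j)/\nu_j}$, with the root in the closed first quadrant.

\begin{lemma}\label{spec}
The eigenvalues are simple, $\lambda_{n+1}-\lambda_n\to\infty$, and $|\beta_n|\asymp\sqrt{\lambda_n}$.
\end{lemma}

\begin{proof}
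A solution of $AU=\lambda U$ in $\cV$ is determined by $u'(0)$, so the eigenvalues are simple. If $v(0)=v'(0)=0$, then $v=0$, hence $u(1)=u'(1)=0$ and $u=0$. Thus $\beta_n\ne0$.

For $\lambda=s^2$ large, the solutions are the multiples of the real function $\Psi^s=(\phi^s,\psi^s)$ given, with $\xi_j=\xi_j(s^2)$ and $y=1-x$, by
\begin{equation}\label{Psi}
\phi^s=\sin(\xi_1x),\qquad
\psi^s=\sin\xi_1\cos(\xi_2y)+\frac{\xi_1\cos\xi_1+\alpha\sin\xi_1}{\nu_2\xi_2}\sin(\xi_2y).
\end{equation}
Here $\xi_1=s+O(1/s)$ and $\xi_2=\rho s+O(1/s)$. We have $\|\Psi^s\|_{\bL}\asymp1$ and $\|\partial_s\Psi^s\|_{\bL}\le C$. Since consecutive eigenfunctions are orthogonal, $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\ge c>0$ for large $n$. Finally, $|\partial_x\psi^s|^2+\xi_2^2|\psi^s|^2$ does not depend on $x$, and its value at $x=1$ is comparable to $s^2$. Hence $|\partial_x\psi^s(0)|\asymp s$ when $\psi^s(0)=0$.
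\end{proof}

We use Ingham's theorem in Haraux's form \cite{Haraux,KL}. It says that if $(\lambda_n)_{n\ge0}$ is real and strictly increasing with $\lambda_{n+1}-\lambda_n\to\infty$, then for every $T>0$
\begin{equation}\label{ingham}
g\mapsto\Big(\int_0^Tg(t)e^{i\lambda_nt}dt\Big)_{n\ge0}\quad\text{is bounded from $L^2(0,T)$ onto $\ell^2$.}
\end{equation}
We apply it with $\lambda_0=0$.

\begin{proof}[Proof of Theorem \ref{th-lin}]
By \eqref{green}, the transposition solution is $U=\sum c_n(t)\Phi_n$ with
\begin{equation}\label{modes}
e^{i\lambda_nt}c_n(t)=c_n(0)+i\beta_n\int_0^th(s)e^{i\lambda_ns}ds .
\end{equation}
Moreover $\|U\|_{\cH'}^2\asymp\sum|c_n|^2/\lambda_n\asymp\sum|c_n/\beta_n|^2$. The boundedness in \eqref{ingham} gives $U\in C([0,T];\cH')$, and the surjectivity allows us to prescribe $U(T)$.
\end{proof}

\begin{lemma}\label{lin-V}
For all $U_0,U_T\in\cV$ there is $W\in X\cap C([0,T];\cV)$ such that $\cL W=0$, $W(0)=U_0$, $W(T)=U_T$ and $\|W\|_X\le C_T(\|U_0\|_\cV+\|U_T\|_\cV)$.
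\end{lemma}

\begin{proof}
By the Lax--Milgram lemma there is $\ell\in\cV$ with $A\ell=0$ whose second component equals $1$ at $x=0$. By \eqref{green}, $(\ell,\Phi_n)_{\bL}=\beta_n/\lambda_n$. For $h\in H^1(0,T)$, the function $W=h\ell+\sum w_n\Phi_n$ solves $\cL W=0$ when
\[
e^{i\lambda_nt}w_n(t)=w_n(0)-\frac{\beta_n}{\lambda_n}\int_0^th'(s)e^{i\lambda_ns}ds .
\]
We have $\|\sum w_n\Phi_n\|_\cH^2\asymp\sum\lambda_n|w_n|^2$ and $|\beta_n|/\lambda_n\asymp\lambda_n^{-1/2}$. Now apply \eqref{ingham} to $h'$. The moment with $n=0$ prescribes $h(T)-h(0)$, and the others prescribe $w_n(T)$.
\end{proof}

\subsection{Control in the presence of sources}
Let $X^0=\{W\in X:W(0)=W(T)=0\}$ and $Y=\cL(X^0)$. For $F\in Y$, let $\cG F$ be the element of least norm in $X^0$ with $\cL\cG F=F$, and put
\[
\|F\|_Y=\|\cG F\|_X .
\]
Then $\cG$ is linear, and $Y$ is a Hilbert space continuously embedded in $L^2(0,T;\cH')$. In particular, a bounded sequence in $Y$ that converges against all smooth test functions on $\overline{Q_T}$ with values in $\cH$ converges weakly in $Y$.

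For scalar or vector valued functions we set
\[
\|w\|_*=\|w\|_{L^2(0,T;H^1(\Omega))}+\|w\|_{H^{1/2}(0,T;L^2(\Omega))}.
\]
By Lemma \ref{embed}, $\|W\|_*\le C\|W\|_X$. The next lemma corrects boundary values. It relies on the fact that $v(0)$ is free.

\begin{lemma}\label{bdry}
There is $\tau_0\ge1$ such that, for $\im z\ge0$, $|z|\ge\tau_0$ and $g\in\mathbb C^3$, exactly one function of the form
\[
H_z[g]=\big(c_1e^{i\xi_1x}+c_2e^{i\xi_1(1-x)},\ c_3e^{i\xi_2(1-x)}\big),\qquad\xi_j=\xi_j(z),
\]
satisfies $\cK H_z[g]=g$. The coefficients are linear in $g$, holomorphic in $z$ in the interior of this region, and
\[
|c_1|+|c_2|+|c_3|\le C\big(|g_1|+|g_2|+|z|^{-1/2}|g_3|\big).
\]
\end{lemma}

\begin{proof}
Put $E=e^{i\xi_1}$, so that $|E|\le1$, and divide the third equation by $i\xi_1$. The matrix of the system is
\[
\begin{pmatrix}1&E&0\\E&1&-1\\E&-1&-1/\rho\end{pmatrix}+O(|z|^{-1/2}).
\]
The leading matrix has determinant $-(1+1/\rho)-E^2(1-1/\rho)$, whose modulus is at least $2\min(1,1/\rho)$.
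\end{proof}

Note that $\cL_0(e^{-izt}H_z[g])=0$ for constant $g$.

\begin{proposition}\label{source}
Let $\kappa>0$.
\begin{itemize}
\item[(a)] If $f\in L^2(0,T;\bL)$ and $g\in L^2(0,T)$, then $f+g\delta\in Y$ and
\[
\|f+g\delta\|_Y\le C\big(\|f\|_{L^2(Q_T)}+\|g\|_{L^2(0,T)}\big).
\]
\item[(b)] Fix $j\in\{1,2\}$, a compact set $K\subset(0,T)$, and real numbers $\xi_0\neq0$ and $\omega_0\ne\nu_j\xi_0^2$. Let $\omega=\omega_0k^2+O(k)$ be real. For large $k$ and every scalar $w$ supported in $K\times\overline\Omega$,
\[
\|e^{-i\omega t+ik\xi_0x}w\,\be_j\|_Y\le Ck^{-1}\|w\|_* .
\]
\end{itemize}
\end{proposition}

\begin{proof}
We denote the source by $F$ in both cases.

\step{1}{The stationary problem.}
Let $\im z\ge\tau_0$, $f=(f_1,f_2)\in\bL$ and $g\in\mathbb C$. Put
\[
\widetilde W_j(x)=\frac1{2i\nu_j\xi_j}\int_0^1e^{i\xi_j|x-y|}f_j(y)\,dy,\qquad
W=\widetilde W-H_z\big[\cK\widetilde W+(0,0,g)\big].
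\]
Then $W\in\cV$ and $(z-A)W=f+g\delta$. Define
\[
M_j=\sup_{0\le x\le1}\Big(\Big|\int_0^xe^{i\xi_j(x-y)}f_j\,dy\Big|+\Big|\int_x^1e^{i\xi_j(y-x)}f_j\,dy\Big|\Big)\le\|f_j\|_{L^2}.
\]
We have $|z|^{1/2}\|\widetilde W_j\|_\infty+\|\widetilde W_j'\|_\infty\le CM_j$. Lemma \ref{bdry} then gives, uniformly in $z$,
\begin{equation}\label{res}
\|W\|_\cV\le C(M_1+M_2+|g|).
\end{equation}

\step{2}{A solution vanishing at $t=0$.}
Extend $F$ by zero and apply Step 1 to $\widehat F(z)=\int e^{izt}F(t)\,dt$. The solution is holomorphic in $z$. By \eqref{res} and the Paley--Wiener theorem, it is the transform of a function $W^+$ supported in $t\ge0$, with $e^{-\tau_0t}W^+\in L^2(\mathbb R;\cV)$ and $\cL W^+=F$ on $\mathbb R$. The equation and Lemma \ref{embed} show that $W^+$ is continuous in $\bL$. Hence $W^+(0)=0$, and
\begin{equation}\label{Wplus}
\|W^+\|_X\le C\big(\|W^+\|_{L^2(0,T;\cV)}+\|F\|_{L^2(0,T;\cH')}\big).
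\end{equation}
By Plancherel's theorem, this is bounded by the right side of (a).

\step{3}{Oscillating sources.}
In case (b), $\widehat F(z)=e^{ik\xi_0x}\widehat w(z-\omega)\be_j$. Write $z=\tau+i\tau_0$ and fix a small $c>0$. If $|\tau-\omega|\ge ck^2$, then
\[
M_j\le Ck^{-1}|\tau-\omega|^{1/2}\|\widehat w(z-\omega)\|_{L^2}.
\]
If $|\tau-\omega|\le ck^2$, then $|\xi_j(z)^2-k^2\xi_0^2|\asymp k^2$ and $|\xi_j(z)|\le Ck$, so $|\xi_j(z)\pm k\xi_0|\asymp k$. One integration by parts in $y$ gives
\[
M_j\le Ck^{-1}\|\widehat w(z-\omega)\|_{H^1}.
\]
Therefore $\|W^+\|_{L^2(0,T;\cV)}\le Ck^{-1}\|w\|_*$. Since $\xi_0\neq0$, an integration by parts in $x$ gives the same bound for $\|F\|_{L^2(0,T;\cH')}$. By \eqref{Wplus}, it holds for $\|W^+\|_X$.

\step{4}{The final condition.}
The map $W(t)\mapsto\overline{W(T-t)}$ commutes with $\cL$. It preserves both classes of sources, with $\xi_0$ replaced by $-\xi_0$ and $K$ by $T-K$. So there is $W^-\in X$ with $\cL W^-=F$, $W^-(T)=0$ and the same bounds.

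Let $D=W^--W^+$, and choose $t_1\in(T/2,T)$ with $\|D(t_1)\|_\cV\le C\|D\|_X$. Lemma \ref{lin-V} gives a solution $\widetilde D$ of $\cL\widetilde D=0$ on $(t_1-T/2,t_1)$ going from $0$ to $D(t_1)$. Extend it by $0$ to the left and by $D$ to the right. Then $W^++\widetilde D$ belongs to $X^0$, solves the equation with source $F$, and obeys the required bound.
\end{proof}

\section{Forces generated by boundary oscillations}\label{sec-force}

In this section $\kappa\neq1$ and $\mu_1\mu_2\ne0$. For $W=(W_1,W_2)\in X$ we write
\[
[W]=\sup_{0\le t\le T}\Big|\int_0^tW_2(s,0)\,ds\Big|,\qquad \tn W=\|W\|_{L^4(Q_T)}+[W].
\]
Let $\cM=\bL\oplus\mathbb C\delta$, with the product norm. By Proposition \ref{source}(a), $L^2(0,T;\cM)$ embeds continuously in $Y$.

\begin{definition}
A force $F\in Y$ is \emph{generated} in a compact set $K\subset(0,T)$ if there is a sequence of smooth functions $P_k\in X^0$, supported in $K\times\overline\Omega$, such that
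\begin{itemize}
\item[(G1)] $\|B(P_k,W)\|_Y\le\eta_k\|W\|_X$ for all $W\in X$, with $\eta_k\to0$;
\item[(G2)] $\cL P_k+N(P_k)\rightharpoonup F$ weakly in $Y$;
\item[(G3)] $[P_k]\to0$.
\end{itemize}
A profile $G\in\cM$ is \emph{admissible} if there is $l\in\{2,3\}$ such that, for every real $\chi\in C_c^\infty(0,T)$, the force $\chi^lG$ is generated in $\operatorname{supp}\chi$.
\end{definition}

A finite sum of forces generated in disjoint compact sets is generated, since the corresponding functions $P_k$ do not interact.

\subsection{Free and bound waves}
Consider the Pythagorean triple
\[
a_1=2\rho,\qquad a_2=|\rho^2-1|,\qquad a_3=\rho^2+1 .
\]
Fix $a_4>0$ with $a_4^2\notin\mathbb Qa_1^2+\mathbb Qa_2^2$, and a real number $d\neq0$. For large real $k$, let
\begin{equation}\label{freq}
s_1=ka_1,\quad s_2=ka_2+d,\quad s_3=\sqrt{s_1^2+s_2^2}=ka_3+\frac{a_2}{a_3}d+O(k^{-1}),\quad s_4=ka_4+O(1).
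\end{equation}
The number $s_4$ will be chosen later. Put $\omega_m=s_m^2$ and $\Psi_m=(\phi_m,\psi_m)=\Psi^{s_m}$, as in \eqref{Psi}. Then $\omega_3=\omega_1+\omega_2$. For fixed integers $(n_1,n_2,n_4)\neq0$ and large $k$,
\begin{equation}\label{sep}
|n_1\omega_1+n_2\omega_2+n_4\omega_4|\ge ck .
\end{equation}
Indeed, if the coefficient of $k^2$ vanishes, then $n_4=0$ and $n_2\neq0$, and the sum equals $n_2(2ka_2d+d^2)$.

A \emph{wave of order $\beta$} is a function
\[
k^\beta b(t,x)\,e^{-i\omega t+ik\xi_0x}\,\be_j,\qquad
\omega=n_1\omega_1+n_2\omega_2+n_4\omega_4=\omega_0k^2+O(k).
\]
The integers $n_m$ and the \emph{wave number} $\xi_0\in\mathbb R$ do not depend on $k$. The amplitude $b$ may depend on $k$, but it is bounded in $C^\infty(\overline{Q_T})$ and vanishes for $t$ outside a fixed compact subset of $(0,T)$. The \emph{symbol} of the wave is $p=\omega_0-\nu_j\xi_0^2$. The wave is \emph{bound} if $p\neq0$, and \emph{free} if $p=0$ and $\xi_0\neq0$. Free waves have $\omega_0>0$.

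We denote by $\cF^\beta$ the class of sums of free waves of order $\beta$. All sums below have a finite number of terms, independent of $k$. The operator $\cL_0$ acts on the amplitude by
\begin{equation}\label{symbol}
b\mapsto k^2p\,b+k\,\mathcal Db+(ib_t+\nu_jb_{xx}-\theta_jb),\qquad
\mathcal D=2i\nu_j\xi_0\partial_x+k^{-1}(\omega-\omega_0k^2).
\end{equation}

\begin{lemma}\label{waves}
The following properties hold.
\begin{itemize}
\item[(a)] If $P\in\cF^\beta$ and $\tilde P\in\cF^{\beta'}$, then $B(P,\tilde P)$ is a sum of free and bound waves of order $\beta+\beta'$.
\item[(b)] If $P\in\cF^\beta$, then $\|B(P,W)\|_Y\le Ck^{\beta-1}\|W\|_*$.
\item[(c)] If $S\in\cF^\beta$, there is $P\in\cF^{\beta-1}$ with $\cK P=0$ and $\cL P+S\in\cF^{\beta-1}$. The construction is linear, treats each time frequency separately, and involves $t$ only as a parameter.
\end{itemize}
\end{lemma}

\begin{proof}
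(a) We only have to exclude $(\omega_0,\xi_0)=(0,0)$. A product $u\tilde u$ has $\omega_0>0$. A product $\bar uv$ has wave number zero only if both factors have the same wave number $\xi'\neq0$. In that case $\omega_0=(\nu_2-1)\xi'^2\ne0$.

(b) Let $u\be_1$ or $v\be_2$ be a free wave with wave number $\xi_0$. The terms to estimate are $\bar uW_2\be_1$, $uW_1\be_2$ and $v\overline{W_1}\be_1$. Their phases have symbols $-2\xi_0^2$, $(1-\nu_2)\xi_0^2$ and $(\nu_2-1)\xi_0^2$. None vanishes, so Proposition \ref{source}(b) applies.

(c) It suffices to treat one wave $S=k^\beta be^{-i\omega t+ik\xi_0x}\be_j$. Solve the ordinary differential equation $\mathcal D\tilde b=-b$ with $\tilde b(t,0)=0$. Put $\widetilde P=k^{\beta-1}\tilde be^{ik\xi_0x}\be_j$ and
\[
P=e^{-i\omega t}\big(\widetilde P-H_\omega[\cK\widetilde P]\big).
\]
By Lemma \ref{bdry}, the coefficients of $H_\omega[\cK\widetilde P]$ and their time derivatives are $O(k^{\beta-1})$. Since $\xi_l(\omega)=k\sqrt{\omega_0/\nu_l}+O(1)$ for $l=1,2$, we have $P\in\cF^{\beta-1}$. The conclusion follows from \eqref{symbol}.
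\end{proof}

\subsection{Construction of admissible profiles}
Define the bounded real quantities
\begin{equation}\label{Gk}
\begin{split}
G_k&=\sum_{(m,n)=(1,2),(2,1)}\frac1{a_n^2}\Big(\frac{\mu_1^2}{\kappa-1}\,\phi_m\psi_n\psi_3,\ \ \mu_1\mu_2\,\psi_m\phi_n\phi_3\Big),\\
I_k&=\mu_1^2\Big(\frac1{a_1^2}+\frac1{a_2^2}\Big)\int_0^1\phi_1\phi_2\psi_3\,dx .
\end{split}
\end{equation}
Let $\mathcal P$ be the set of all weak limits $(G,I)$ of $(G_k,I_k)$ in $\bL\times\mathbb R$, taken over all $d\neq0$ and all sequences $k\to\infty$.

\begin{proposition}\label{profiles}
The profiles $\pm\delta$ are admissible. For each $(G,I)\in\mathcal P$ there are real numbers $c,c'$ such that
\[
\pm(G+c\,\delta)\qquad\text{and}\qquad\pm\big(i(G+I\delta)+c'\delta\big)
\]
are admissible.
\end{proposition}

\begin{proof}
Fix a real $\chi\in C_c^\infty(0,T)$. The estimates $O(\cdot)$ below are uniform on $\overline{Q_T}$. All the functions we construct vanish for $t\notin\operatorname{supp}\chi$.

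\step{1}{The free waves.}
Let $\zeta_1,\zeta_2,\zeta_3$ be complex constants and $\zeta=\zeta_1\zeta_2\bar\zeta_3$. Let $\zeta_4$ be a number that may depend on $k$ and stays bounded. Set
\[
P^0=k^{2/3}\chi(t)\sum_{m=1}^4\zeta_me^{-i\omega_mt}\Psi_m(x).
\]
Then $\cK P^0=0$, and both $P^0$ and $\cL P^0$ belong to $\cF^{2/3}$. Apply Lemma \ref{waves}(c) to the free part of $N(P^0)$. This gives $P^1\in\cF^{1/3}$, which is $\chi^2$ times a function independent of $\chi$.

Let $R^n$ be the free part of $\cL(P^0+\dots+P^n)+N(P^0+\dots+P^n)$. Then $R^1\in\cF^1$. If $R^n\in\cF^{(4-n)/3}$, Lemma \ref{waves}(c) applied to $R^n$ gives $P^{n+1}\in\cF^{(1-n)/3}$. The new quadratic terms have order $\frac23+\frac{1-n}3$, so $R^{n+1}\in\cF^{(3-n)/3}$. Thus $P_f=P^0+\dots+P^5$ satisfies $\cK P_f=0$ and
\begin{equation}\label{Pf}
\cL P_f+N(P_f)=S+O(k^{-1/3}),
\end{equation}
where $S$ is the bound part of $N(P_f)$. It has order $4/3$.

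\step{2}{The bound waves.}
In each wave of $S$, replace the amplitude $b$ by
\[
-\frac1{k^2p}\Big(b-\frac{\mathcal Db}{kp}\Big),
\]
and call the resulting sum $q=(q_1,q_2)$. It has order $-2/3$, and $\cL_0q+S=O(k^{-2/3})$ by \eqref{symbol}.

Write $\cK q=\sum_\omega e^{-i\omega t}g^\omega(t)$. Then $g^\omega_1,g^\omega_2=O(k^{-2/3})$ and $g^\omega_3=O(k^{1/3})$, and the same holds for their time derivatives. For $\omega\neq0$ we have $ck\le|\omega|\le Ck^2$ by \eqref{sep}, and we put $H^\omega=-H_\omega[g^\omega(t)]$. Lemma \ref{bdry} gives
\begin{equation}\label{Homega}
|\omega|^{1/2}\big(|H^\omega|+|\partial_tH^\omega|\big)+|\partial_xH^\omega|\le Ck^{1/3}.
\end{equation}
For $\omega=0$ we only correct the first two conditions, by the function $H^0=(-g_1^0,\,g^0_2-g^0_1)$, which is constant in $x$. The sum
\[
P_b=q+\sum_\omega e^{-i\omega t}H^\omega
\]
takes values in $\cV$. Using \eqref{Homega} and interpolation in $t$, we get
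\begin{equation}\label{Pb}
\|P_b\|_{L^\infty(Q_T)}\le Ck^{-1/6},\qquad\|P_b\|_*\le Ck^{1/3}.
\end{equation}

Set $P_k=P_f+P_b$. Property (G1) follows from Lemma \ref{waves}(b) for $P_f$, and from \eqref{Pb} and Proposition \ref{source}(a) for $P_b$. An integration by parts in $t$ gives $[P_f]=O(k^{-4/3})$, so (G3) holds too. Finally, \eqref{vertex} and \eqref{Pf} yield
\begin{equation}\label{residual}
\cL P_k+N(P_k)=\Gamma_k(t)\,\delta+2B(P_f,P_b)+O(k^{-1/6}),\qquad \Gamma_k=-g_3^0+O(k^{-2/3}).
\end{equation}

\step{3}{The force at $x=1$.}
Write $P_f=\sum_\omega e^{-i\omega t}(u_\omega,v_\omega)$. Each pair $(u_\omega,v_\omega)$ satisfies $\cK(u_\omega,v_\omega)=0$. The part of $S$ with time frequency zero is $\mu_1\sum_\omega\bar u_\omega v_\omega\,\be_1$.

Consider one term $\mu_1\bar uv$ of this sum. Its factors have wave numbers $\xi'$ and $\xi''$ with $\xi'^2=\omega_0$ and $\xi''^2=\kappa\omega_0$, and its symbol is $-(\xi''-\xi')^2$. Its contribution to $\partial_xq_1$ is
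\[
\frac{i\mu_1\bar uv}{k(\xi''-\xi')}+O(k^{-2/3})=\mu_1\frac{\bar uv_x-\bar u_xv}{(\kappa-1)\omega}+O(k^{-2/3}).
\]
At $x=1$ we have $v_\omega=u_\omega$ and $\partial_xv_\omega=-\kappa(\partial_xu_\omega+\alpha u_\omega)$. With $J_\omega=(\bar u_\omega\partial_xu_\omega)(t,1)$, summation gives
\begin{equation}\label{Gamma}
\Gamma_k=\mu_1\sum_\omega\frac1\omega\Big(\frac{\kappa+1}{\kappa-1}\re J_\omega+i\im J_\omega\Big)+O(k^{-2/3}).
\end{equation}
Since $P_f-P^0-P^1\in\cF^0$, it follows that
\begin{equation}\label{Gamma2}
\Gamma_k=k^{1/3}\chi^2\,\Gamma_k'+\chi^3\,\Gamma_k''+O(k^{-1/3}).
\end{equation}
The number $\Gamma_k''$ comes from the cross terms between $P^0$ and $P^1$. It is bounded and independent of $\chi$. The number $\Gamma_k'$ is real:
\begin{equation}\label{Gamma1}
\Gamma_k'=\mu_1\frac{\kappa+1}{\kappa-1}\sum_{m=1}^4|\zeta_m|^2\,\frac{k\,\xi_1(\omega_m)}{2\omega_m}\,\sin\big(2\xi_1(\omega_m)\big).
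\end{equation}

Next we compute $\im\Gamma_k$. As $u_\omega(t,0)=0$, we have $\im J_\omega=\im\int_0^1\bar u_\omega\partial_x^2u_\omega\,dx$. By construction, \eqref{Pf} holds for each time frequency separately. Its first component reads
\[
i\partial_tu_\omega+(\omega-\theta_1)u_\omega+\partial_x^2u_\omega+N_{1,\omega}=S_{1,\omega}+O(k^{-1/3}),
\]
where $N_{1,\omega}$ and $S_{1,\omega}$ are the coefficients of $e^{-i\omega t}\be_1$ in $N(P_f)$ and $S$. The wave numbers in $u_\omega$ have square $\omega_0$, and those in $S_{1,\omega}$ do not. An integration by parts thus gives $\int_0^1\bar u_\omega S_{1,\omega}\,dx=O(k)$, and
\[
\im J_\omega=-\im\int_0^1\bar u_\omega N_{1,\omega}\,dx+O(k^{4/3}).
\]
Replacing $P_f$ by $P^0$ in this integral costs $O(k^{5/3})$. By \eqref{sep}, the only relation $\omega_l+\omega_m=\omega_n$ among our four frequencies is $\omega_1+\omega_2=\omega_3$. Hence
\[
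\im J_\omega=\mu_1k^2\chi^3\,\im\zeta\int_0^1\phi_1\phi_2\psi_3\,dx+O(k^{5/3})\qquad\text{for }\omega=\omega_1,\omega_2,
\]
and $\im J_\omega=O(k^{5/3})$ for the other frequencies. By \eqref{Gamma},
\begin{equation}\label{ImGamma}
\im\Gamma_k=\chi^3I_k\im\zeta+O(k^{-1/3}).
\end{equation}

\step{4}{The distributed force.}
By Lemma \ref{waves}(b) and \eqref{Pb}, $B(P_f,P_b)$ is bounded in $Y$. We claim that
\begin{equation}\label{cubic}
2B(P_f,P_b)-\zeta\chi^3G_k\rightharpoonup0\quad\text{in }Y .
\end{equation}
It is enough to test against smooth functions on $\overline{Q_T}$. We sort the terms by time frequency.

A term with $\omega\ne0$ has the form $e^{-i\omega t}b$ with $|b|+|b_t|\le Ck^{1/2}$. Since $|\omega|\ge ck$, an integration by parts in $t$ shows that it contributes $O(k^{-1/2})$.

A term with time frequency zero pairs a free wave of frequency $\omega\asymp k^2$ with the part of $P_b$ of frequency $\pm\omega$. That part is $O(k^{-2/3})$ by \eqref{Homega}. Up to an error $O(k^{-1/3})$, we may therefore replace $P_f$ by $P^0=(u^0,v^0)$, and $q$ by the sum of $-S'/(k^2p)$ over the bound terms $S'$ of $N(P^0)$. The remaining terms are bounded. Those with a nonzero wave number tend weakly to zero.

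The functions $H^\omega$ do not contribute to the limit. Indeed, the products involving $H^{\omega_m}$ have wave numbers $(\pm1\pm\rho)a_m\neq0$, and those involving $H^{-\omega_m}$ are $O(e^{-ckx}+e^{-ck(1-x)})$. We are left with
\[
2B(P^0,q)=\big(\mu_1\overline{u^0}q_2+\mu_1\bar q_1v^0,\ 2\mu_2u^0q_1\big).
\]
We list the terms with zero time frequency and zero wave number, with $\{m,n\}=\{1,2\}$.
\begin{itemize}
\item[--] In $\overline{u^0}q_2$, the factor $u^0$ has frequency $\omega_3$ and $q_2$ comes from $\phi_1\phi_2$. The wave numbers $\pm a_1\pm a_2\pm a_3$ never vanish.
\item[--] In $\bar q_1v^0$, the factor $v^0$ has frequency $\omega_n$ and $q_1$ comes from $\phi_m\psi_3$. The product has wave number zero only if the term of $\phi_m\psi_3$ has wave number $\pm\rho a_n$. Such a term is bound, with $p=(1-\kappa)a_n^2$. We obtain exactly the nonoscillating terms of $\zeta\chi^3\frac{\mu_1^2}{(\kappa-1)a_n^2}\phi_m\psi_n\psi_3$.
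\item[--] In $u^0q_1$, the factor $u^0$ has frequency $\omega_n$, and $q_1$ has frequency $-\omega_n$ and comes from $\phi_3\psi_m$. The relevant terms of $\phi_3\psi_m$ have wave number $\pm a_n$. They are bound, with $p=-2a_n^2$. We obtain exactly the nonoscillating terms of $\zeta\chi^3\frac{\mu_1\mu_2}{a_n^2}\psi_m\phi_n\phi_3$.
\end{itemize}
The oscillating terms of $G_k$ also tend weakly to zero. This proves \eqref{cubic}.

\step{5}{Choice of the parameters.}
We can choose $s_4=ka_4+O(1)$ so that $\sin(2\xi_1(\omega_4))$ equals $1$ or $-1$, as we wish.

First take $\zeta_1=\zeta_2=\zeta_3=0$. By \eqref{Gamma1}, we can choose $s_4$ and $\zeta_4=O(k^{-1/6})$ so that $k^{1/3}\Gamma_k'=\pm1$, with either sign. Here $\Gamma_k''=0$, because $P^1$ has no term of frequency $\omega_4$. By \eqref{residual}, \eqref{Gamma2} and \eqref{cubic}, (G2) holds with $F=\pm\chi^2\delta$.

Next let $(G_k,I_k)\rightharpoonup(G,I)$ along a sequence. Take $\zeta_1=\zeta\in\{1,i\}$ and $\zeta_2=\zeta_3=1$. Choose $s_4$ and a bounded $\zeta_4$ so that $\Gamma'_k=0$. Pass to a subsequence, independent of $\chi$, along which $\re\Gamma_k''$ converges to some $c_\zeta\in\mathbb R$. By \eqref{residual}, \eqref{Gamma2}, \eqref{ImGamma} and \eqref{cubic}, (G2) holds with
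\[
F=\chi^3\big(\zeta G+(c_\zeta+iI\im\zeta)\,\delta\big).
\]
Replacing $\chi$ by $-\chi$ gives the opposite profile.
\end{proof}

\subsection{Approximation of an arbitrary force}

\begin{proposition}\label{dense}
For every $F\in L^2(0,T;\bL)$ and $\epsilon>0$ there is a generated force $F'$ with $\tn{\cG(F-F')}\le\epsilon$.
\end{proposition}

\begin{proof}
The real span of the profiles in Proposition \ref{profiles} contains $G$ and $i(G+I\delta)$ for all $(G,I)\in\mathcal P$. By Lemma \ref{key}, its closure in $\cM$ contains $\bL$. In view of Proposition \ref{source}(a), we may assume that
\[
F=\sum_{j=1}^Jg_j(t)\,G^{(j)},
\]
with $G^{(j)}$ admissible with exponent $l_j$, and $g_j$ real and continuous on $[0,T]$. Our profiles come in opposite pairs, so we may also assume $g_j\ge0$.

Divide $(0,T)$ into $nJ$ equal intervals $(t_{m-1},t_m)$. If $m\equiv j \pmod J$, define
\[
F_n=Jg_j(t_m)\,\chi_m^{l_j}\,G^{(j)}\quad\text{on }(t_{m-1},t_m).
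\]
Here $\chi_m$ is the rescaling to this interval of a fixed nonnegative function in $C_c^\infty(0,1)$ whose $l_j$-th power has integral $1$. The supports are disjoint, so $F_n$ is generated. The sequence $F_n$ is bounded in $L^\infty(0,T;\cM)$, and $\int_0^tF_n\to\int_0^tF$ for all $t$ by Riemann sums. Hence $F_n\rightharpoonup F$ in $L^2(0,T;\cM)$, and $\cG F_n\rightharpoonup\cG F$ in $X$. Lemma \ref{embed} gives $\tn{\cG(F-F_n)}\to0$.
\end{proof}

\section{Controllability of the nonlinear system}\label{sec-nl}

\subsection{A fixed point argument}
The next lemma holds for every $\kappa>0$. It requires $V$ to be small in $L^4(Q_T)$ only.

\begin{lemma}\label{fixed}
There is $\epsilon_0\in(0,1)$, depending only on $T$ and the coefficients, with the following property. Let $0<\epsilon\le\epsilon_0$, $\eta\ge0$ and $P,V\in X$ satisfy
\[
\cL(P+V)+N(P)=0,\qquad\|V\|_{L^4(Q_T)}\le3\epsilon,\qquad\eta\,(1+\|V\|_X)\le\epsilon/4,
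\]
and $\|B(P,W)\|_Y\le\eta\|W\|_X$ for all $W\in X$. Then there is $R\in X^0$ with $\|R\|_X\le\epsilon$ such that $U=P+V+R$ solves $\cL U+N(U)=0$.
\end{lemma}

\begin{proof}
It suffices to find a fixed point of
\[
\Lambda R=-\cG\big(2B(P,V+R)+N(V+R)\big).
\]
By Proposition \ref{source}(a), $\|B(W,\widetilde W)\|_Y\le C\|W\|_{L^4(Q_T)}\|\widetilde W\|_{L^4(Q_T)}$. On the closed ball of radius $\epsilon$ in $X^0$ we thus have
\[
\|\Lambda R\|_X\le\frac\epsilon2+C\epsilon^2,\qquad
\|\Lambda R-\Lambda\widetilde R\|_X\le\Big(\frac\epsilon2+C\epsilon\Big)\|R-\widetilde R\|_X .
\]
So $\Lambda$ is a contraction of this ball if $\epsilon_0$ is small.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}
Uniqueness is Proposition \ref{unique}. Let $W$ be the linear trajectory from $U_0$ to $U_T$ given by Lemma \ref{lin-V}. Part (ii) follows from Lemma \ref{fixed} with $P=0$, $\eta=0$ and $V=W$.

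For part (i), let $0<\epsilon\le\epsilon_0$. Choose a smooth $\vartheta:[0,T]\to[0,1]$ with $\vartheta(0)=\vartheta(T)=1$, supported so close to the endpoints that $Z=\vartheta W$ satisfies $\tn Z\le\epsilon$. Then
\[
F:=-\cL Z=-i\vartheta'W\in L^2(0,T;\bL).
\]
Let $F'$ be given by Proposition \ref{dense}, and let $(P_k)$ generate it. Put
\[
E_k=\cL P_k+N(P_k),\qquad V_k=Z+\cG(F-E_k).
\]
Then $\cL(P_k+V_k)+N(P_k)=0$. By (G2), $V_k$ converges weakly in $X$ to $Z+\cG(F-F')$. So $V_k$ is bounded in $X$, and $\tn{V_k}\le3\epsilon$ for large $k$ by Lemma \ref{embed}. By (G1), $\eta_k(1+\|V_k\|_X)\to0$.

For large $k$, Lemma \ref{fixed} therefore gives a solution $U=P_k+V_k+R$. Since $U-Z\in X^0$, we have $U(0)=U_0$ and $U(T)=U_T$. Finally, (G3) gives
\[
[U]\le[P_k]+[V_k]+[R]\le C\epsilon
\]
for large $k$, with $C$ independent of $\epsilon$. As $\epsilon$ is arbitrarily small, \eqref{weak-cost} follows. \qed

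\section{Final comments and open problems}\label{sec-final}

Global controllability for $\kappa=1$ remains open. In that case $a_2=0$, and the interaction of a high frequency wave with a slowly varying state is resonant, so the proof of Lemma \ref{waves}(b) breaks down. We only obtain the local result.

The construction uses compactness and gives no bound on $\|h\|_{L^2(0,T)}$ in terms of $T$ and the data. It would be interesting to estimate this cost, and to treat states rougher than $H^1$ in the nonlinear problem. We have not considered dispersion coefficients of opposite signs, nor feedback stabilization for large data.

\appendix

\section{Auxiliary results}\label{app-a}

\begin{lemma}\label{embed}
The space $X$ embeds continuously in $C([0,T];\bL)$, and $\|W\|_*+\tn W\le C\|W\|_X$. If $W_n\rightharpoonup0$ in $X$, then $\tn{W_n}\to0$.
\end{lemma}

\begin{proof}
Each component of $W\in X$ lies in $L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. We have $[H^1(\Omega),H^{-1}(\Omega)]_{1/2}=L^2(\Omega)$, so this space embeds continuously in $C([0,T];L^2(\Omega))$ and in $H^{1/2}(0,T;L^2(\Omega))$; see \cite[Chapter 1]{LM}. The inequality $\|w\|_{L^6}^6\le C\|w\|_{L^2}^4\|w\|_{H^1}^2$ then shows that $X$ embeds in $L^6(Q_T)$. By the Aubin--Lions lemma the embedding in $L^2(Q_T)$ is compact, hence so is the embedding in $L^4(Q_T)$. Finally, the trace at $x=0$ is bounded from $X$ to $L^2(0,T)$, and taking a primitive is compact from $L^2(0,T)$ to $C([0,T])$.
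\end{proof}

\begin{proposition}\label{unique}
Two solutions in $X$ with the same initial state and the same control coincide.
\end{proposition}

\begin{proof}
The difference $D=U-\tilde U$ belongs to $L^2(0,T;\cH)\cap H^1(0,T;\cH')$. Since $\langle AD,D\rangle$ is real,
\[
\frac d{dt}\|D\|_{\bL}^2=2\re\langle D_t,D\rangle\le C\big(\|U\|_{L^\infty(\Omega)}+\|\tilde U\|_{L^\infty(\Omega)}\big)\|D\|_{\bL}^2 .
\]
The factor in parentheses is in $L^2(0,T)$, so Gronwall's lemma gives $D=0$.
\end{proof}

\section{Key lemma}\label{app-b}

We keep the notation of Section \ref{sec-force}, and denote by $\bL_{\mathbb R}$ the real valued elements of $\bL$.

\begin{lemma}\label{key}
Let $\kappa\neq1$ and $\mu_1\mu_2\ne0$. The closed real span of $\mathcal P$ in $\bL_{\mathbb R}\times\mathbb R$ contains $\bL_{\mathbb R}\times\{0\}$.
\end{lemma}

\begin{proof}
Let $((f,g),c)\in\bL_{\mathbb R}\times\mathbb R$ be orthogonal to $\mathcal P$. We must show that $f=g=0$. Fix $d\neq0$. Every sequence $k\to\infty$ has a subsequence along which $(G_k,I_k)$ converges weakly. Hence
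\[
\Theta(k):=(G_k,(f,g))_{\bL}+cI_k\longrightarrow0\quad\text{as }k\to\infty\text{ in }\mathbb R .
\]
Put $y=1-x$ and $r_\pm=(1\pm\rho)/2\neq0$. By \eqref{Psi}, up to errors $O(1/k)$,
\[
\phi_m=\frac1{2i}\sum_{\varepsilon=\pm1}\varepsilon e^{i\varepsilon s_m}e^{-i\varepsilon s_my},\qquad
\psi_m=\frac1{2i}\sum_{\varepsilon=\pm1}\varepsilon e^{i\varepsilon s_m}\big(r_+e^{i\varepsilon\rho s_my}+r_-e^{-i\varepsilon\rho s_my}\big).
\]
So each product in \eqref{Gk} is a combination of terms $e^{i(\varepsilon_1s_1+\varepsilon_2s_2+\varepsilon_3s_3)}e^{iLy}$. By \eqref{freq}, either $|L|\to\infty$ or $L$ converges. The Riemann--Lebesgue lemma gives
\[
\Theta(k)=\sum_{\varepsilon\in\{\pm1\}^3}C_\varepsilon\,e^{ik(\varepsilon_1a_1+\varepsilon_2a_2+\varepsilon_3a_3)}+o(1),
\]
where $C_\varepsilon$ is independent of $k$ and collects the terms with $L$ bounded. A trigonometric polynomial that tends to zero at infinity vanishes identically. Since $\max(a_1,a_2)<a_3<a_1+a_2$, each of the two frequencies $a_1+a_2\pm a_3$ comes from only one $\varepsilon$. Therefore
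\[
C_{(1,1,1)}=C_{(1,1,-1)}=0 .
\]

Let $\iota=\operatorname{sign}(\rho-1)$. For $\{m,n\}=\{1,2\}$, put
\[
b_m=\frac{a_3+a_n}{a_m}=\frac{a_m}{a_3-a_n}>1 .
\]
Then $b_1=\rho^\iota$, and $b_2=b_1$ if and only if $a_1=a_2$. We now find the terms with $\varepsilon_1=\varepsilon_2=1$ and $L$ bounded.
\begin{itemize}
\item[--] In $\phi_1\phi_2\psi_3$ we have $L=-s_1-s_2\pm\rho s_3$, which is never bounded. Indeed, $\rho a_3<a_1+a_2$ if $\rho<1$, and $\rho a_3-a_1-a_2=(\rho-1)(\rho^2-1)>0$ if $\rho>1$.
\item[--] In $\phi_m\psi_n\psi_3$ we have $L=-s_m\pm\rho s_n\pm\rho s_3$. A bounded value occurs exactly when $b_m=\rho^\iota$. It is then unique and equals
\[
L_m:=\rho(s_3-\iota s_n)-s_m .
\]
\item[--] In $\psi_m\phi_n\phi_3$ we have $L=\pm\rho s_m-s_n-\varepsilon_3s_3$. A bounded value occurs exactly when $b_m=\rho^\iota$ and $\varepsilon_3=\iota$. It is then unique, and since $s_m^2=s_3^2-s_n^2$ it equals
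\[
\iota(\rho s_m-s_3-\iota s_n)=\iota\,\frac{s_3+\iota s_n}{s_m}\,L_m=\iota\rho L_m+o(1).
\]
\end{itemize}
In the last two cases, the coefficient of the term is nonzero and does not depend on $m$.

By \eqref{freq}, $L_1\to\varpi d$ with $\varpi=\rho(a_2/a_3-\iota)\neq0$. If $a_1=a_2$, then $\rho=\sqrt2+\iota$ and $a_2/a_3=1/\sqrt2$, so $L_2\to(\rho/\sqrt2-1)d=-\varpi d$.

The coefficient $C_{(1,1,-\iota)}$ involves neither $g$ nor $c$. Its vanishing means that
\[
\int_0^1f(1-y)\,e^{i\varpi d\,y}\,dy=0\quad\text{if }a_1\neq a_2,\qquad
\int_0^1f(1-y)\cos(\varpi d\,y)\,dy=0\quad\text{if }a_1=a_2 .
\]
This holds for every $d\neq0$. The Fourier and cosine transforms are injective on $L^2(0,1)$, so $f=0$. Now $C_{(1,1,\iota)}=0$ gives the same identities for $g$, with $\iota\rho\varpi$ in place of $\varpi$. Hence $g=0$.
\end{proof}

\end{document}
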